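\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{corol}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\eps{\varepsilon}
\def\etal{{\em et al.}}
\def\pB{{\widetilde{B}^\eps}}
\def\pL{{\widetilde{L}^\eps}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\re}{Re}

\title[The Perturbation Series of a Variable $M/M/1$ Queue]{The Perturbation Series of a Variable $\mathbf{M/M/1}$ Queue:\\ All Orders and Optimal Radius of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
An $M/M/1$ queue has arrival rate $\lambda$ and service rate $\mu+\eps p(X(t))$, where $\lambda<\mu$, $|p|\leq M$ and $(X(t))$ is an independent stationary process. For a Markovian environment, Antunes, Fricker, Guillemin and Robert expanded the mean busy period up to order $\eps^2$. We give the terms of all orders, with no Markov or mixing assumption, and prove that the $n$th coefficient is at most $9(M/R)^n/(\mu-\lambda)$ in absolute value. Here $R=\lambda(\xi^2-1)\sqrt{\xi^2+1}/2$, where $\xi$ is the real root of $\xi^3+\xi=2\mu/\lambda$. The series thus represents the mean busy period for $|\eps|M<R$. This radius is attained by an ergodic Markov chain, although $R$ is strictly smaller than the stability margin $\mu-\lambda$. We also determine the best radius valid for all Markov chains with $k$ states, and for all Markovian environments satisfying a given sector condition. For reversible Markovian environments, $R$ can be replaced by $\mu-\lambda$.
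\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}
The subject of this paper is an $M/M/1$ queue whose server speeds up and slows down under the influence of a stationary environment $(X(t))$. Customers arrive at rate $\lambda$, and the service rate at time $t$ is $\mu+\eps p(X(t))$, with $\rho=\lambda/\mu<1$ and $|p|\leq M$. The model describes a link on which long data transfers share the capacity left over by traffic that ignores congestion. A common shortcut, the reduced service rate (RSR) approximation, replaces the service rate by its mean, and an expansion in $\eps$ measures the resulting error. To use the expansion for a given $\eps$, one must know whether it converges and how large its remainder is.

Antunes \etal~\cite{AFGR} computed the mean busy period up to $o(\eps^2)$ for an ergodic Markovian environment, by coupling the queue with the unperturbed one. Their main theorem gives the coefficient of $\eps^2$ as a sum of four terms involving the positive and negative parts of $p$. They deduce that the RSR approximation is optimistic at this order when $p$ has a constant sign and the environment is positively correlated. The area swept during a busy period is treated up to the same order in~\cite{AFGR2}.

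Full series are known for invariant distributions. Altman \etal~\cite{Altman} and Heidergott and Hordijk~\cite{HH} obtain Taylor series for perturbed Markov chains under geometric ergodicity conditions, and~\cite{Altman} applies them to quasi-birth and death processes. Fricker \etal~\cite{FGR} study the present queue in an Ornstein-Uhlenbeck environment, for linear and truncated linear perturbations, and expand the stationary solution in the linear case. They require the relative size of the perturbation to be less than a multiple of $(1-\sqrt\rho)^2/(1+\sqrt\rho)$. These works give sufficient conditions for convergence. As far as we know, the best such condition has not been found for this model.

It is easy to prove convergence for very small $\eps$: a Neumann series does it when $|\eps|M$ is of order $\mu(1-\rho)^2$. The service rate, however, stays above $\lambda$ in the much larger range $|\eps|M<\mu(1-\rho)$. We locate the exact threshold. Let
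\begin{equation}\label{defR}
R=\frac{\lambda}{2}(\xi^2-1)\sqrt{\xi^2+1},\qquad\text{where $\xi>1$ solves }\ \xi^3+\xi=\frac{2}{\rho}.
\end{equation}
Then $(\mu-\lambda)/\sqrt2<R<\mu-\lambda$, and $R/(\mu-\lambda)\to1/\sqrt2$ as $\rho\to1$. For every stationary environment, Markovian or not, we give the Taylor coefficients $c_n$ of the mean busy period explicitly and prove that
\[
|c_n|\leq \frac{9}{\mu-\lambda}\left(\frac MR\right)^n
\]
(Theorem~\ref{main}). For each $\lambda<\mu$ there is an ergodic Markov chain, with a function $p$, for which the radius of convergence is exactly $R/M$ (Theorem~\ref{sharp}). The series can therefore diverge while the queue is uniformly stable.

The divergence comes from nearly periodic behavior of the environment, and the radius improves when such behavior is limited. We find the optimal radius for Markovian environments whose generator satisfies a sector condition with a given angle, and for Markov chains with a given number of states (Theorems~\ref{sector} and~\ref{sharp}). For reversible Markovian environments the series converges in the whole range $|\eps|M<\mu-\lambda$.

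Several tools are borrowed. Exponentially weighted norms are standard for time-dependent birth and death processes, see Zeifman~\cite{Zeifman}. Bounding a perturbation by the quadratic form of the unperturbed operator is a classical device, see Kato~\cite{Kato}. The use of a conformal map to exploit a separation of numerical ranges comes from the factorization theory of Markus and Matsaev, see~\cite{MM,Markus}.

Section~\ref{model} introduces the model and its forward equation. Section~\ref{orders} computes and bounds the coefficients. Markovian environments are studied in Section~\ref{markov}, and Section~\ref{optimal} shows that the radii cannot be improved. Section~\ref{applications} deals with the RSR approximation and the stationary queue. A few elementary facts are gathered in the Appendix.

\section{Model}\label{model}
\subsection{Notation and Assumptions}
Fix $0<\lambda<\mu$. The variable $B$ is the length of a busy period, started by one customer, of the $M/M/1$ queue with rates $\lambda$ and $\mu$. It is independent of the environment.

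The environment $(X(t),t\in\R)$ is a jointly measurable stationary process, $p$ is a real measurable function, and we write $p_t=p(X(t))$ and $\bar p=\E(p_0)$. Except in Proposition~\ref{unbounded}, we assume that
\begin{equation}
|p|\leq M\quad\text{for some } M>0,\qquad\text{and}\qquad |\eps|M<\mu-\lambda.\tag{H}
\end{equation}
Given the environment, the number of customers $(\pL(t))$ is a birth and death process with birth rate $\lambda$ and death rate $\mu+\eps p_t$ in the positive states. When $\pL(0)=1$, its hitting time of $0$ is denoted by $\pB$.

\subsection{The Forward Equation}
For a complex sequence $q=(q_l,l\geq1)$, with the convention $q_0=0$, and for $m\in\C$, set
\[
(Dq)_l=q_{l+1}-q_l,\qquad (A_mq)_l=\lambda(q_{l-1}-q_l)+m(Dq)_l,\qquad \Lambda q=\sum_{l\geq1}q_l.
\]
We write $A=A_\mu$, and $(e_l)$ for the canonical basis. The generating function $\widehat q(z)=\sum_{l\geq 1} q_lz^l$ satisfies
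\begin{equation}\label{symbol}
\widehat{A_mq}(z)=\sigma_m(z)\widehat q(z)-mq_1,\qquad \sigma_m(z)=\lambda(z-1)+m\left(\frac1z-1\right).
\end{equation}

For $b>1$, let $\ell^2_b$ be the Hilbert space with norm $\|q\|^2=\sum_l b^{2l}|q_l|^2=\int|\widehat q|^2\,d\omega_b$, where $\omega_b$ is the uniform probability on the circle $|z|=b$. Inner products are linear in the first variable. On $\ell_b^2$ one has $\|D\|\leq2$ and $\|\Lambda\|=(b^2-1)^{-1/2}$. Generating functions vanish at $0$, so they are orthogonal to constants, and
\begin{equation}\label{forms}
\langle A_mu,v\rangle=\int\sigma_m\,\widehat u\,\overline{\widehat v}\,d\omega_b,\qquad
\langle Du,v\rangle=\int\left(\frac1z-1\right)\widehat u\,\overline{\widehat v}\,d\omega_b.
\end{equation}

Let $\Phi_\eps(t,s)$, $s\leq t$, be the solution operator of the equation $q'=(A+\eps p_tD)q$. This is the forward equation of the queue killed at $0$, so that
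\begin{equation}\label{survival}
\P(\pB>t\mid X)=\Lambda\Phi_\eps(t,0)e_1.
\end{equation}
If $m\geq m_0>\lambda b$ and $|z|=b$, then $\re\sigma_m(z)\leq\sigma_m(b)\leq-(1-1/b)(m_0-\lambda b)$. Differentiating $\|q\|^2$ and using~\eqref{forms}, we get
\begin{equation}\label{decay}
\|\Phi_\eps(t,s)\|\leq e^{-(1-1/b)(m_0-\lambda b)(t-s)}\quad\text{if }\mu+\eps p\geq m_0>\lambda b.
\end{equation}
In particular, for $1<b<1/\rho$,
\begin{equation}\label{gamma}
-\re\langle Au,u\rangle\geq\gamma\|u\|^2,\quad \|e^{tA}\|\leq e^{-\gamma t},\quad\text{with }\gamma=\mu(1-1/b)(1-\rho b).
\end{equation}

The vector $g=(\rho^{l-1}/\mu,\ l\geq1)$ satisfies $Ag=-e_1$ and $Dg=-(1-\rho)g$. Define
\begin{equation}\label{yn}
y^{(0)}(t)=g,\qquad y^{(n)}(t)=\int_{-\infty}^te^{(t-s)A}p_sDy^{(n-1)}(s)\,ds,\qquad c_n=\E\left(\Lambda y^{(n)}(0)\right).
\end{equation}
These quantities do not depend on $b\in(1,1/\rho)$. Each process $(y^{(n)}(t))$ is bounded in $\ell^2_b$ by a constant, and these processes are jointly stationary with $(p_t)$.

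\begin{prop}\label{analytic}
The function $\eps\mapsto\E(\pB)$ is real analytic on the interval $|\eps|M<\mu-\lambda$, and its Taylor series at $0$ is $\sum_nc_n\eps^n$.
\end{prop}
\begin{proof}
Take $m_0\in(\lambda,\mu)$ and $1<b<m_0/\lambda$. For $|\eps|M<\mu-m_0$, let
\begin{equation}\label{yeps}
y^\eps(t)=\int_{-\infty}^t\Phi_\eps(t,s)e_1\,ds.
\end{equation}
By~\eqref{survival} and stationarity, $\E(\pB)=\E(\Lambda y^\eps(0))$. On bounded continuous $\ell^2_b$-valued functions, the operator
\[
(\mathcal G_\eps y)(t)=\int_{-\infty}^t\Phi_\eps(t,s)p_sDy(s)\,ds
\]
has a norm bounded by a deterministic constant, by~\eqref{decay}. Duhamel's formula gives $y^{\eps'}=y^\eps+(\eps'-\eps)\mathcal G_\eps y^{\eps'}$. For $\eps'$ near $\eps$, we thus have $y^{\eps'}=\sum_n(\eps'-\eps)^n\mathcal G_\eps^ny^\eps$, uniformly in the environment. Hence $\eps\mapsto\E(y^\eps(0))$ is analytic in $\ell_b^2$. At $\eps=0$ we have $y^0=g$ and $\mathcal G_0^ng=y^{(n)}$.
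\end{proof}

By the identity theorem, the series is equal to $\E(\pB)$ at every point of this interval which is interior to its disc of convergence.

\section{Busy period analysis: Terms of all orders}\label{orders}
\subsection{The Coefficients}
For $n\geq2$ and $s\in\R_+^{n-1}$, define
\[
\Gamma_n(s)=\Lambda\, e^{s_{n-1}A}D\,e^{s_{n-2}A}\cdots D\,e^{s_1A}g,
\]
with $n-2$ factors $D$. This kernel depends only on the unperturbed queue. The entries of $e^{sA}$ are given in the Appendix.

\begin{prop}\label{coeff}
One has $c_0=1/(\mu-\lambda)$, $c_1=-\bar p/(\mu-\lambda)^2$ and, for $n\geq2$,
\begin{equation}\label{cn}
c_n=\frac1\mu\int_{\R_+^{n-1}}\E\left(p_0\,p_{s_1}p_{s_1+s_2}\cdots p_{s_1+\cdots+s_{n-1}}\right)\Gamma_n(s)\,ds.
\end{equation}
In particular,
\begin{equation}\label{c2}
c_2=\frac1\mu\E\left(\int_0^B(B-s)\,\E(p_0p_s)\,ds\right)=\frac1{2\mu}\E\left[\left(\int_0^Bp_t\,dt\right)^2\right].
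\end{equation}
\end{prop}
\begin{proof}
First, $c_0=\Lambda g=1/(\mu-\lambda)$. For $n\geq1$, iteration of~\eqref{yn} and stationarity give
\begin{equation}\label{cnlong}
c_n=\int_{\R_+^n}\E\left(p_0\,p_{s_1}\cdots p_{s_1+\cdots+s_{n-1}}\right)\Lambda\,e^{s_nA}D\cdots e^{s_1A}Dg\,ds.
\end{equation}
A busy period started by $l$ customers has mean $l/(\mu-\lambda)$. Therefore
\[
\int_0^\infty\Lambda e^{sA}Dq\,ds=\frac1{\mu-\lambda}\sum_{l\geq 1}l(q_{l+1}-q_l)=-\frac{\Lambda q}{\mu-\lambda}.
\]
This performs the integration in $s_n$ and gives $c_1$. With $Dg=-(1-\rho)g$, it also gives~\eqref{cn}. Finally $g=\int_0^\infty e^{tA}e_1\,dt$, so $\Gamma_2(s)=\int_s^\infty\P(B>t)\,dt=\E((B-s)^+)$, and~\eqref{c2} follows.
\end{proof}

The first expression in~\eqref{c2} appears in~\cite{AFGR} for $p\geq0$. The proposition shows that it holds whatever the sign of $p$.

By~\eqref{gamma}, there is a constant $C$, independent of $n$, such that
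\begin{equation}\label{crude}
|\Gamma_n(s)|\leq C\,2^ne^{-\gamma(s_1+\cdots+s_{n-1})}.
\end{equation}
So the coefficients make sense as soon as $p_0$ has enough moments. An expansion of finite order needs no upper bound on $p$.

\begin{prop}[Unbounded perturbations]\label{unbounded}
If $p$ is bounded below and $\E(|p_0|^n)<\infty$ for some integer $n\geq1$, then $\E(\pB)=\sum_{j\leq n}c_j\eps^j+o(\eps^n)$ as $\eps\downarrow0$, with the coefficients of Proposition~\ref{coeff}.
\end{prop}
\begin{proof}
The path $(p_t)$ is almost surely locally integrable. Thus~\eqref{survival} and~\eqref{decay} hold for small $\eps\geq0$, with a fixed $b$ and a fixed decay rate $\gamma_0>0$. Apply Duhamel's formula $n$ times in~\eqref{survival}, integrate in $t$ and take expectations. The terms of order $j<n$ are $c_j\eps^j$, and the remainder is
\[
\eps^n\,\E\int_{0<t_1<\cdots<t_n<t}p_{t_1}\cdots p_{t_n}\,\Lambda\Phi_\eps(t,t_n)De^{(t_n-t_{n-1})A}\cdots De^{t_1A}e_1\,dt_1\cdots dt_n\,dt.
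\]
The integrand is bounded by a constant times $e^{-\gamma_0t}|p_{t_1}\cdots p_{t_n}|$, which is integrable by H\"older's inequality. Since $\Phi_\eps(t,t_n)\to e^{(t-t_n)A}$, dominated convergence shows that the remainder is $c_n\eps^n+o(\eps^n)$.
\end{proof}

\subsection{Growth of the Coefficients}
Estimate~\eqref{crude} overlooks the fact that the symbol of $D$ is small where that of $A$ is small. To use this, we take in this subsection
\[
b^2=\frac{1+\xi^2}2,\qquad\text{so that}\qquad\mu=\lambda\xi b^2,\qquad R=\frac{\lambda(\xi^2-1)b}{\sqrt2}.
\]
Since $b\leq\xi\leq b^2$, we have
\begin{equation}\label{brange}
\rho^{-1/4}\leq b\leq\rho^{-1/3},
\end{equation}
and in particular $1<b<1/\rho$. Let $\mathcal E(u)=-\re\langle Au,u\rangle$.

\begin{lem}\label{formbound}
For $u,v\in\ell^2_b$, one has $R\,|\langle Du,v\rangle|\leq\mathcal E(u)^{1/2}\mathcal E(v)^{1/2}$.
\end{lem}
\begin{proof}
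Let $|z|=b$ and $d=|z-1|$, so that $2\re z=b^2+1-d^2$. Then
\begin{align*}
-\re\sigma_\mu(z)&=\lambda+\mu-\left(\lambda+\frac\mu{b^2}\right)\re z
=\frac\lambda2\left((1+\xi)d^2+(\xi-1)(b^2-1)\right)\\
&=\frac{\lambda(1+\xi)}2\left(d^2+\frac{(\xi-1)^2}2\right)\geq\frac{\lambda(\xi^2-1)}{\sqrt2}\,d=R\left|\frac1z-1\right|.
\end{align*}
Now apply the Cauchy-Schwarz inequality in~\eqref{forms}.
\end{proof}

\begin{lem}\label{energy}
For $n\geq1$,
\[
\left(\E\,\|y^{(n)}(0)\|^2\right)^{1/2}\leq\frac{M(1-\rho)\|g\|}{\gamma}\left(\frac MR\right)^{n-1}.
\]
\end{lem}
\begin{proof}
The path $t\mapsto y^{(n)}(t)$ is bounded and Lipschitz. By~\eqref{yn}, for almost every $t$,
\[
\frac12\frac d{dt}\|y^{(n)}(t)\|^2=-\mathcal E(y^{(n)}(t))+p_t\re\langle Dy^{(n-1)}(t),y^{(n)}(t)\rangle.
\]
Integrate over $[0,1]$ and take expectations. The left side vanishes by stationarity. With $a_n=[\E\,\mathcal E(y^{(n)}(0))]^{1/2}<\infty$, this gives
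\[
a_n^2\leq M\,\E\left|\langle Dy^{(n-1)}(0),y^{(n)}(0)\rangle\right|.
\]
For $n\geq2$, Lemma~\ref{formbound} yields $a_n\leq(M/R)a_{n-1}$. For $n=1$, the identity $Dg=-(1-\rho)g$ and~\eqref{gamma} yield $a_1\leq M(1-\rho)\|g\|\gamma^{-1/2}$. We conclude with $\E\|y^{(n)}(0)\|^2\leq a_n^2/\gamma$.
\end{proof}

We can now prove the main result.

\begin{theo}\label{main}
For every stationary environment with $|p|\leq M$, the coefficients of Proposition~\ref{coeff} satisfy
\[
|c_n|\leq\frac9{\mu-\lambda}\left(\frac MR\right)^n,\qquad n\geq0,
\]
where $R$ is given by~\eqref{defR}. If $x=|\eps|M/R<1$, then $\E(\pB)=\sum_nc_n\eps^n$ and, for every $n\geq 0$,
\[
\left|\E(\pB)-\sum_{j=0}^nc_j\eps^j\right|\leq\frac9{\mu-\lambda}\,\frac{x^{n+1}}{1-x}.
\]
\end{theo}
\begin{proof}
The bound is clear for $n=0$. For $n\geq1$, use Lemma~\ref{energy} with $\|\Lambda\|=(b^2-1)^{-1/2}$ and $\|g\|=(b/\mu)(1-\rho^2b^2)^{-1/2}$ to get
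\[
|c_n|\leq\frac{M(1-\rho)\,(M/R)^{n-1}}{\mu^2(1-b^{-1})(1-\rho b)\sqrt{(1-b^{-2})(1-\rho^2b^2)}}.
\]
By~\eqref{brange} and the inequality $1-\rho^a\geq\min(a,1)(1-\rho)$ for $a>0$, the four brackets in the denominator are at least $1-\rho$ times $1/4$, $2/3$, $1/2$ and $1$, respectively. Hence
\[
|c_n|\leq\frac{6\sqrt2\,M}{(\mu-\lambda)^2}\left(\frac MR\right)^{n-1}.
\]
The bound follows because $6\sqrt2<9$ and $R<\mu-\lambda$ (see the Appendix). Proposition~\ref{analytic} identifies the sum of the series.
\end{proof}

\section{Busy period: Markovian environments}\label{markov}
By a Markovian environment we mean a stationary Markov process, with marginal law $\nu$, whose semigroup $(e^{-tH})$ is strongly continuous on the complex space $\mathcal H=L^2(\nu)$. The constant function $1$ is denoted by $\one$, and $p$ acts on $\mathcal H$ by multiplication. For $0\leq\theta\leq\pi/2$, let
\[
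\Sigma_\theta=\{te^{i\psi}:t\geq0,\ |\psi|\leq\theta\}.
\]
The environment is {\em of angle $\theta$} if $\langle Hf,f\rangle\in\Sigma_\theta$ for all $f$ in the domain of $H$. This is the usual sector condition. A reversible environment is of angle $0$. The next fact is classical; for eigenvalues it goes back to Dmitriev and Dynkin~\cite{DD}.

\begin{lem}\label{kstates}
A stationary Markov chain with $k\geq2$ states is of angle $\pi/2-\pi/k$.
\end{lem}
\begin{proof}
If $q(x,y)$ are the jump rates, then
\[
\langle Hf,f\rangle=\sum_{x\neq y}\nu(x)q(x,y)(f(x)-f(y))\overline{f(x)}.
\]
The flow $\nu(x)q(x,y)$ is balanced at each state, so it is a non-negative combination of simple cycles of lengths $j\leq k$. By the discrete Fourier transform, a cycle of length $j$ contributes a non-negative combination of the numbers $1-e^{2\pi il/j}$, $0<l<j$. Their arguments are $\pi l/j-\pi/2$.
\end{proof}

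\subsection{Separation of the Roots}
Define
\begin{align}
\Omega_\theta&=\left\{(\sqrt\lambda+w)^2:w\neq0,\ |\arg w|<(\pi-\theta)/2\right\},\notag\\
R_\theta&=\min_{t\geq0}\left|\mu-\left(\sqrt\lambda+te^{i(\pi-\theta)/2}\right)^2\right|.\label{Rtheta}
\end{align}
The open set $\Omega_\theta$ contains $\mu$, and contains neither $0$ nor $\lambda$. Its boundary consists of the curve in~\eqref{Rtheta} and its conjugate. It therefore contains the disc $|m-\mu|<R_\theta$. We check in the Appendix that $R_0=\mu-\lambda$ and $R_{\pi/2}=R$.

All square roots below are principal. For $m\in\Omega_\theta$, the numbers $\sqrt m\pm\sqrt\lambda$ are nonzero, with arguments smaller than $(\pi-\theta)/2$ in absolute value. Thus $-(\sqrt m\pm\sqrt\lambda)^2\notin\Sigma_\theta$. Since $\Sigma_\theta+\R_+\subset\Sigma_\theta$, it follows that $s+(\sqrt m\pm\sqrt\lambda)^2\notin(-\infty,0]$ for $s\in\Sigma_\theta$. The function
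\[
\Delta(m,s)=\sqrt{s+(\sqrt m-\sqrt\lambda)^2}\,\sqrt{s+(\sqrt m+\sqrt\lambda)^2}
\]
is therefore holomorphic and nonzero in a neighborhood of $\Omega_\theta\times\Sigma_\theta$. Its square is $(\lambda+m+s)^2-4\lambda m$, so the solutions of $\sigma_m(z)=s$ are the two distinct numbers
\[
z_\pm(m,s)=\frac{\lambda+m+s\pm\Delta(m,s)}{2\lambda}.
\]
For real $m>\lambda$, the function $z_-(m,\cdot)$ is the Laplace transform of the busy period with service rate $m$. In particular $z_-(\mu,0)=1$ and $|z_-(\mu,s)|\leq1$.

\begin{lem}\label{conformal}
Let $0\leq\theta<\pi/2$, $0<r<R_\theta$ and $K=\{m:|m-\mu|\leq r\}$. There exist a function $\varphi$, holomorphic and injective near the closed unit disc, with $\varphi(0)=0$, an entire function $h$ without zeros, and $\kappa>0$, with the following properties.
\begin{itemize}
\item[(i)] The set $U=\{\varphi(\zeta):|\zeta|<1\}$ contains $1$, and $\sigma_\mu(z)\notin\Sigma_\theta$ if $z\in\overline U$ and $|z|>1$.
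\item[(ii)] For $|\zeta|=1$, $m\in K$ and $s\in\Sigma_\theta$,
\[
\re\left[\overline{h(\zeta)}\,\bigl(s-\sigma_m(\varphi(\zeta))\bigr)\right]\geq\kappa.
\]
\end{itemize}
\end{lem}
\begin{proof}
As $s\to\infty$ in $\Sigma_\theta$, we have $\Delta(m,s)=s+O(1)$ uniformly in $m\in K$. Hence $z_+\to\infty$ and $z_-=m/(\lambda z_+)\to0$. The sets
\[
Z_-=z_-(K\times\Sigma_\theta)\cup\{0\},\qquad Z_+=z_+(K\times\Sigma_\theta)\cup\{\infty\}
\]
are thus compact and connected in the Riemann sphere.

They are also disjoint. No root is $0$, so suppose that $z=z_-(m_0,s_0)=z_+(m_1,s_1)$. The equation $\sigma_m(z)=s$ is affine in $(m,s)$, so it holds on the segment joining $(m_0,s_0)$ to $(m_1,s_1)$, which lies in $K\times\Sigma_\theta$. The nonempty closed sets $\{z_-=z\}$ and $\{z_+=z\}$ cover this segment and must meet. At a common point $\Delta=0$, which is impossible.

Let $V$ be the component of the complement of $Z_+$ that contains $Z_-$. It is a proper subdomain of $\C$, and it is simply connected because $Z_+$ is connected. Let $\varphi_0$ map the unit disc conformally onto $V$, with $\varphi_0(0)=0$. Set $\varphi(\zeta)=\varphi_0(\tau\zeta)$, with $\tau<1$ so close to $1$ that $Z_-\subset U$. Then $\overline U\cap Z_+=\emptyset$, and (i) follows from $z_-(\mu,0)=1$ and $|z_-(\mu,s)|\leq1$.

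For $|\zeta|=1$, the point $\varphi(\zeta)$ is outside $Z_-\cup Z_+$. The compact convex set $\{\sigma_m(\varphi(\zeta)):m\in K\}$ is then disjoint from the closed convex cone $\Sigma_\theta$. By strict separation, some linear form $\re(e^{-i\psi}\,\cdot)$ is non-negative on the cone and negative on the compact set. After moving $\psi$ slightly if necessary, we have
\begin{equation}\label{psi}
|\psi|<\frac\pi2-\theta,\qquad\max_{m\in K}\re\left[e^{-i\psi}\sigma_m(\varphi(\zeta))\right]<0.
\end{equation}
The pairs $(\zeta,\psi)$ satisfying~\eqref{psi} form an open set. For fixed $\zeta$ the admissible $\psi$ form an interval, being the arguments of a convex cone in the right half-plane. A partition of unity then gives a continuous admissible function $\psi(\zeta)$ on the circle. By uniform approximation we may take it to be a real trigonometric polynomial, that is, the imaginary part of a polynomial $u(\zeta)$.

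Let $h=e^u$. By~\eqref{psi}, $\re[\overline{h(\zeta)}s]\geq0$ on $\Sigma_\theta$, and $-\re[\overline{h(\zeta)}\sigma_m(\varphi(\zeta))]$ has a positive minimum over $|\zeta|=1$, $m\in K$. This proves (ii).
\end{proof}

\subsection{Convergence of the Series}
We first treat bounded operators. Let $S$ be a bounded operator on $\mathcal H$ such that
\begin{equation}\label{condS}
S\one=S^*\one=0,\qquad\langle Sf,f\rangle\in\Sigma_\theta\quad\text{for all } f\in\mathcal H.
\end{equation}
Set $c_0(S)=c_0$. For $n\geq 1$, define $c_n(S)$ by~\eqref{cnlong}, with the expectation replaced by
\begin{equation}\label{momS}
\langle p\,e^{-s_{n-1}S}p\cdots e^{-s_1S}p\,\one,\one\rangle.
\end{equation}

\begin{prop}\label{boundedS}
If $0\leq\theta<\pi/2$ and $0<r<R_\theta$, then $|c_n(S)|\leq C(M/r)^n$ for all $n$, where $C$ depends only on $\lambda$, $\mu$, $\theta$ and $r$.
\end{prop}
\begin{proof}
Fix $1<b'<b<1/\rho$. On $\ell^2_b\otimes\mathcal H$, the operators $A$ and $S$ commute and $e^{-tS}$ is a contraction. So $G=(S-A)^{-1}=\int_0^\infty e^{tA}e^{-tS}\,dt$ is bounded. Since $S\one=S^*\one=0$,
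\[
c_n(S)=\langle\Lambda(GpD)^nG(e_1\otimes\one),\one\rangle.
\]
For small complex $\eps$, the vector $y=\sum_n\eps^n(GpD)^nG(e_1\otimes\one)$ solves $(S-A-\eps pD)y=e_1\otimes\one$. Its generating function $Y$ is $\mathcal H$-valued and holomorphic for $|z|<b$. It satisfies $Y(0)=0$ and $\langle Y(1),\one\rangle=\sum_nc_n(S)\eps^n$. By~\eqref{symbol}, for $0<|z|<b$,
\begin{equation}\label{kernel}
W_\eps(z)Y(z)=z\one-(\mu+\eps p)y_1,\qquad\text{where }W_\eps(z)=S-\sigma_{\mu+\eps p}(z).
\end{equation}

Take $\varphi$, $h$, $\kappa$ and $U$ from Lemma~\ref{conformal}. The spectrum of $S$ lies in $\Sigma_\theta$. By (i), $W_0(z)$ is therefore invertible on the compact set $\overline U\cap\{|z|\geq b'\}$. For small $\eps$, the same holds for $W_\eps(z)$ in a neighborhood of this set. Equation~\eqref{kernel} then extends $Y$ holomorphically to a neighborhood of $\overline U$.

Let $\mathcal K$ be the Hardy space $H^2$ of $\mathcal H$-valued functions on the unit disc that vanish at $0$. View it as a subspace of $L^2$ of the circle, with the uniform probability, and let $\Pi$ be the orthogonal projection onto it. For every $\eps\in\C$, define a bounded operator on $\mathcal K$ by
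\[
T_\eps f=\Pi\left[(W_\eps\circ\varphi)f\right].
\]
Since $\Pi$ annihilates constants, \eqref{kernel} gives $T_\eps(Y\circ\varphi)=\varphi\one$ for small $\eps$.

Now let $|\eps|M\leq r$. For a unit vector $v\in\mathcal H$, we have $\langle W_\eps(z)v,v\rangle=s-\sigma_m(z)$, with $s=\langle Sv,v\rangle\in\Sigma_\theta$ and $m=\mu+\eps\langle pv,v\rangle\in K$. Multiplication by $h$ is an invertible operator $N$ on $\mathcal K$, and (ii) gives
\[
\re\langle N^*T_\eps f,f\rangle=\int\re\left[\overline h\,\langle(W_\eps\circ\varphi)f,f\rangle_{\mathcal H}\right]d\omega_1\geq\kappa\|f\|^2.
\]
By the Lax-Milgram lemma, $N^*T_\eps$ has an inverse of norm at most $1/\kappa$. So $T_\eps$ is invertible and $\|T_\eps^{-1}\|\leq\|h\|_\infty/\kappa$, where $\|\cdot\|_\infty$ is the supremum on the unit circle.

Let $\zeta_1=\varphi^{-1}(1)$. As $T_\eps$ is affine in $\eps$, the function
\[
\eps\mapsto\left\langle\bigl(T_\eps^{-1}(\varphi\one)\bigr)(\zeta_1),\one\right\rangle
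\]
is holomorphic for $|\eps|M<r$. It is bounded by $C=\|h\|_\infty\|\varphi\|_\infty\kappa^{-1}(1-|\zeta_1|^2)^{-1/2}$, and near $0$ it equals $\sum_nc_n(S)\eps^n$. Cauchy's inequalities complete the proof.
\end{proof}

\begin{theo}\label{sector}
Suppose that the environment is Markovian of angle $\theta<\pi/2$ and that $|p|\leq M$. For $0<r<R_\theta$, one has $|c_n|\leq C(M/r)^n$, where $C$ depends only on $\lambda$, $\mu$, $\theta$ and $r$. Consequently,
\[
\E(\pB)=\sum_{n\geq0}c_n\eps^n\qquad\text{for }|\eps|M<R_\theta.
\]
In particular, this holds for $|\eps|M<\mu-\lambda$ if the environment is reversible, and for $|\eps|M<R_{\pi/2-\pi/k}$ if it is a Markov chain with $k\geq2$ states.
\end{theo}
\begin{proof}
Let $H_j=jH(j+H)^{-1}$ be the Yosida approximation of $H$. With $v=j(j+H)^{-1}f$, we have
\[
\langle H_jf,f\rangle=\langle Hv,v\rangle+\|Hv\|^2/j\in\Sigma_\theta.
\]
Also $H_j\one=0$, and $H_j^*\one=0$ because $\nu$ is invariant. So $S=H_j^*$ satisfies~\eqref{condS}.

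The contractions $e^{-tH_j}$ converge strongly to $e^{-tH}$. The quantity~\eqref{momS} is thus bounded by $M^n$ and converges to
\[
\langle\one,p\,e^{-s_1H}p\cdots e^{-s_{n-1}H}p\,\one\rangle=\E\left(p_0\,p_{s_1}\cdots p_{s_1+\cdots+s_{n-1}}\right).
\]
By dominated convergence, $c_n(H_j^*)\to c_n$. The bound of Proposition~\ref{boundedS} passes to the limit. The other statements follow from Proposition~\ref{analytic} and Lemma~\ref{kstates}.
\end{proof}

\section{Busy period: Optimality of the radius}\label{optimal}
For $p\equiv1$ we have $\E(\pB)=1/(\mu-\lambda+\eps)$, so $R_0=\mu-\lambda$ cannot be improved. For positive angles we use an environment that rotates at a frequency for which the two roots $z_\pm$ collide.

Let $k\geq3$ and $0<\theta\leq\pi/2-\pi/k$. The minimum in~\eqref{Rtheta} is reached at some $t_*>0$ (see the Appendix). Set
\[
w_*=t_*e^{i(\pi-\theta)/2},\qquad m_*=(\sqrt\lambda+w_*)^2,\qquad s_*=-w_*^2=t_*^2e^{-i\theta}.
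\]
Let $(X(t))$ be the random walk on $\Z/k\Z$ that jumps by $\pm1$ at rates
\[
\frac\beta2\left(1\pm\tan\theta\,\tan\frac\pi k\right)\geq0,
\]
where $\beta>0$. The characters $x\mapsto e^{2\pi ijx/k}$ form an orthonormal basis of eigenvectors of $H$, with eigenvalues
\[
\beta\left(1-\cos\frac{2\pi j}k\right)-i\beta\tan\theta\,\tan\frac\pi k\,\sin\frac{2\pi j}k.
\]
These lie in $\Sigma_\theta$, because $|\cot(\pi j/k)|\leq\cot(\pi/k)$ for $0<j<k$. So the walk is of angle $\theta$. The eigenvalue for $j=1$ has argument $-\theta$, and we choose $\beta$ so that it equals $s_*$. For $f(x)=\cos(2\pi x/k)$ and $v\geq0$, we then have
\begin{equation}\label{cov}
\E\left(f(X(0))f(X(v))\right)=\frac14\left(e^{-s_*v}+e^{-\bar s_*v}\right).
\end{equation}

Let $c_n(\eta)$ be the coefficients associated with $p=1+\eta f$. By Proposition~\ref{coeff}, $c_n(\eta)$ is a real polynomial in $\eta$ of degree at most $n$. Denote by $d_n$ its coefficient of $\eta^2$.

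\begin{lem}\label{branch}
The series $\sum_nd_n\eps^n$ has radius of convergence $R_\theta$.
\end{lem}
\begin{proof}
Fix a small real $\eps$. By~\eqref{crude}, the series $\sum_nc_n(\eta)\eps^n$ converges uniformly for complex $|\eta|\leq1$. For real $\eta$ its sum is the mean busy period. The coefficient of $\eta^2$ in that mean is therefore $\sum_nd_n\eps^n$.

The same queue is also a perturbation, by $\eps\eta f(X(t))$, of the queue with constant service rate $\mu+\eps$. Formulas~\eqref{c2} and~\eqref{cov}, applied with this rate, give
\begin{equation}\label{dn}
\sum_nd_n\eps^n=\frac{\eps^2}4\left(J(\mu+\eps,s_*)+J(\mu+\eps,\bar s_*)\right),
\end{equation}
where
\[
J(m,s)=\frac1m\left(\frac1{(m-\lambda)s}-\frac{1-z_-(m,s)}{s^2}\right).
\]
The right side of~\eqref{dn} is holomorphic for $|\eps|<R_\theta$.

Let $m=\mu+\eps$ tend to the non-real point $m_*$, with $|\eps|<R_\theta$. The function $J(\cdot,\bar s_*)$ is holomorphic near $m_*$. Indeed, $\bar s_*+w_*^2=\bar s_*-s_*$ is not real, and $\bar s_*+(w_*+2\sqrt\lambda)^2\notin(-\infty,0]$ because $|\arg(w_*+2\sqrt\lambda)|<(\pi-\theta)/2$. On the other hand, $\Delta(m,s_*)\to0$, while
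\[
\Delta(m,s_*)\,\partial_m\Delta(m,s_*)=m+s_*-\lambda\longrightarrow2\sqrt\lambda\,w_*\neq0.
\]
So $J(m,s_*)$ stays bounded and its derivative tends to infinity. The derivative of~\eqref{dn} is thus unbounded in the disc $|\eps|<R_\theta$.
\end{proof}

To transfer this singularity to a fixed value of $\eta$, we use a form of Leja's polynomial lemma.

\begin{lem}\label{leja}
Let $P_n$ be real polynomials with $\deg P_n\leq n$, and let $I=[0,\eta_0]$ with $\eta_0>0$. If $\sup_n|P_n(\eta)|<\infty$ for each $\eta\in I$, then $\limsup_n|P_n''(0)|^{1/n}\leq1$.
\end{lem}
\begin{proof}
Let $P$ have degree at most $n$, and let $I'\subset I$ have Lebesgue measure $|I'|>0$. The inequalities of Remez and Markov~\cite[Section~5.1]{BE} state that
\[
\max_I|P|\leq\cosh\left(n\operatorname{arcosh}\left(\frac{2|I|}{|I'|}-1\right)\right)\sup_{I'}|P|,\qquad\max_I|P'|\leq\frac{2n^2}{|I|}\max_I|P|.
\]
The closed sets $I_j=\{\eta\in I:\sup_n|P_n(\eta)|\leq j\}$ increase to $I$, so $|I_j|\to|I|$. The first inequality, with $I'=I_j$ and $j$ large, gives $\limsup_n(\max_I|P_n|)^{1/n}\leq1$. Now apply the second one twice.
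\end{proof}

\begin{theo}\label{sharp}
Fix $0<\lambda<\mu$.
\begin{itemize}
\item[(a)] Let $k\geq3$, $0<\theta\leq\pi/2-\pi/k$ and $r>R_\theta$. There are an irreducible Markov chain with $k$ states, of angle $\theta$, and a function $0<p\leq1$, for which $\sum_nc_n\eps^n$ has radius of convergence less than $r$.
\item[(b)] There are an irreducible positive recurrent Markov chain on a countable set and a function $0<p\leq1$ for which the radius of convergence is exactly $R$.
\end{itemize}
Thus none of the radii in Theorems~\ref{main} and~\ref{sector} can be increased over the corresponding class of environments.
\end{theo}
\begin{proof}
(a) Choose $r'>R_\theta$ and $\eta_0\in(0,1)$ with $(1+\eta_0)r'<r$. If the polynomials $(r')^nc_n(\eta)$ were bounded at each point of $[0,\eta_0]$, Lemma~\ref{leja} would give $\limsup_n|d_n|^{1/n}\leq1/r'$, contrary to Lemma~\ref{branch}. So for some $\eta\in[0,\eta_0]$, the series $\sum_nc_n(\eta)\eps^n$ has radius at most $r'$. The function $p=(1+\eta f)/(1+\eta)$ then gives a radius at most $(1+\eta)r'<r$.

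(b) We write $c_n(X)$ to show the dependence on the environment. By~\eqref{cn} and~\eqref{crude}, $c_n$ is affine in the law of the environment. It is also continuous when the laws converge in total variation on every bounded time interval, with $|p|\leq1$.

Formula~\eqref{Rtheta} shows that $\limsup_{\theta\uparrow\pi/2}R_\theta\leq R$. Let $r_j=R+1/j$. By (a), there are irreducible chains $Y_j$ on disjoint finite sets $\mathcal S_j$, and a function $0<p\leq1$ on the union of these sets, such that the series of $Y_j$ has radius less than $r_j$. We construct irreducible chains $X_j$ on $\mathcal S_1\cup\cdots\cup\mathcal S_j$, with invariant laws $\nu_j$, and integers $n_1<n_2<\cdots$, such that
\begin{equation}\label{hump}
|c_{n_i}(X_j)|>r_i^{-n_i},\qquad i\leq j.
\end{equation}

Take $X_1=Y_1$ and a suitable $n_1$. Given $X_{j-1}$, consider the environment equal to $X_{j-1}$ with probability $1-\alpha$ and to $Y_j$ with probability $\alpha$. Its coefficients are $(1-\alpha)c_n(X_{j-1})+\alpha c_n(Y_j)$. If its radius were at least $r_j$ for two values of $\alpha$, the same would hold for $Y_j$. We can therefore pick $\alpha\in(0,2^{-j})$ for which the radius is less than $r_j$, and small enough to preserve the inequalities for $i<j$. Then pick $n_j>n_{j-1}$ so that the inequality for $i=j$ holds too.

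Let $\nu_j$ be the marginal law of this mixture. Obtain $X_j$ by also redrawing the state from $\nu_j$ at rate $\delta_j\in(0,2^{-j})$. This preserves $\nu_j$ and makes the chain irreducible. By continuity, \eqref{hump} holds if $\delta_j$ is small enough.

Finally, let $X$ be the chain on $\bigcup_j\mathcal S_j$ which, while in $\mathcal S_i$, moves like $Y_i$ and is redrawn from $\nu_j$ at rate $\delta_j$ for each $j\geq\max(i,2)$. It is irreducible. It does not explode, since the sets $\mathcal S_i$ are finite and the total rate of redrawing is at most $1$. Started from $\nu_j$, it can be coupled with $X_j$ so that the two agree on $[0,t]$ with probability at least $1-t2^{-j}$. The laws $\nu_j$ converge in total variation to a probability $\nu$, because the weights $\alpha$ are summable. It follows that $\nu$ is invariant for $X$ and that $c_n(X_j)\to c_n(X)$.

By~\eqref{hump}, $|c_{n_i}(X)|\geq r_i^{-n_i}$ for all $i$, so the radius is at most $R$. By Theorem~\ref{main} it is equal to $R$.
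\end{proof}

For example, $\lambda=1$ and $\mu=5$ give $\xi=2$ and $R=3\sqrt5/2\approx3.354$. For the chain in (b), the series diverges when $R<|\eps|<4$, although the service rate is at least $5-|\eps|>\lambda$.

\section{Applications}\label{applications}
\subsection{The Reduced Service Rate Approximation}
The RSR approximation of $\E(\pB)$ is $1/(\mu+\eps\bar p-\lambda)$. The next result needs no condition on the sign of $p$ or of the correlations.

\begin{corol}[Comparison with reduced service rate]
For every stationary environment with $|p|\leq M$, and for $x=|\eps|M/R<1$,
\[
\left|\E(\pB)-\frac1{\mu+\eps\bar p-\lambda}-\frac{\eps^2}{2\mu}\E\left[\left(\int_0^B(p_t-\bar p)\,dt\right)^2\right]\right|\leq\frac{10}{\mu-\lambda}\,\frac{x^3}{1-x}.
\]
The coefficient of $\eps^2$ in the error of the RSR approximation is positive unless $p_0$ is almost surely constant.
\end{corol}
\begin{proof}
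The coefficients of the RSR approximation are $(-\bar p)^n/(\mu-\lambda)^{n+1}$. They agree with $c_n$ for $n\leq1$, and are bounded by $(M/R)^n/(\mu-\lambda)$. For $n=2$, use~\eqref{c2} and $\E(B^2)=2\mu/(\mu-\lambda)^3$. The inequality then follows from Theorem~\ref{main}.

The variable $B$ has a positive density and is independent of the environment. If the coefficient vanishes, then almost surely $\int_0^u(p_t-\bar p)\,dt=0$ for all $u\geq0$. By stationarity, $p_0=\bar p$ almost surely.
\end{proof}

The sign agrees with Rolski's theorem~\cite{Rolski} that a stationary modulation of Poisson arrivals increases the mean workload. Relative to $\E(B)$, the remainder is bounded in terms of $x$ alone, so the estimate remains useful in heavy traffic.

\subsection{The Queue at Equilibrium}
Start the queue empty at time $-T$. Given the environment, the vector $(\P(\pL(t)\geq l\mid X),\,l\geq1)$ solves $q'=(A+\eps p_tD)q+\lambda e_1$ with $q(-T)=0$. As $T\to\infty$, its value at time $0$ converges to $\lambda y^\eps(0)$, with $y^\eps$ given by~\eqref{yeps}. The stationary number of customers $\widetilde L^\eps_\infty$ therefore satisfies
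\[
\P(\widetilde L^\eps_\infty\geq l)=\lambda\,\E(y_l^\eps(0)),\qquad\E(\widetilde L^\eps_\infty)=\lambda\,\E(\pB).
\]
The second identity is Little's law for preemptive last-come first-served service.

\begin{corol}
Theorems~\ref{main}, \ref{sector} and~\ref{sharp} hold with $\E(\widetilde L^\eps_\infty)/\lambda$ in place of $\E(\pB)$. Moreover, for every stationary environment with $|p|\leq M$, and for $|\eps|M<R$,
\[
\P(\widetilde L^\eps_\infty\geq l)=\lambda\sum_{n\geq0}\E\left(y_l^{(n)}(0)\right)\eps^n,\qquad l\geq1.
\]
\end{corol}
\begin{proof}
Only the last formula remains to be proved. The series converges by Lemma~\ref{energy}. By the proof of Proposition~\ref{analytic}, it is the Taylor series of the left side, which is analytic for $|\eps|M<\mu-\lambda$.
\end{proof}

\section{Appendix: The unperturbed queue and the radii}
\subsection*{The unperturbed queue}
The following formulas are classical, see Cohen~\cite{Cohen}. For $\re s\geq0$,
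\[
\E(e^{-sB})=z_-(\mu,s),\qquad\E(B)=\frac1{\mu-\lambda},\qquad\E(B^2)=\frac{2\mu}{(\mu-\lambda)^3}.
\]
In terms of the modified Bessel functions $I_n$, the transition probabilities of the queue killed at $0$ are
\[
(e^{sA}e_j)_l=e^{-(\lambda+\mu)s}\rho^{(l-j)/2}\left(I_{l-j}\bigl(2s\sqrt{\lambda\mu}\bigr)-I_{l+j}\bigl(2s\sqrt{\lambda\mu}\bigr)\right).
\]

\subsection*{The radii}
Taking $t=0$ in~\eqref{Rtheta} gives $R_\theta\leq\mu-\lambda$. For $\theta=0$, the curve in~\eqref{Rtheta} has real part $\lambda-t^2$, so $R_0=\mu-\lambda$. For $\theta>0$ and small $t$, the squared distance is
\[
(\mu-\lambda)^2-4(\mu-\lambda)\sqrt\lambda\,t\sin(\theta/2)+O(t^2).
\]
Hence $R_\theta<\mu-\lambda$, and the minimum is reached at some $t>0$.

For $\theta=\pi/2$, put $u=1+t\sqrt{2/\lambda}$. The curve becomes $\lambda(u+i(u^2-1)/2)$, $u\geq1$. The squared distance
\[
\lambda^2\left((1/\rho-u)^2+(u^2-1)^2/4\right)
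\]
has derivative $\lambda^2(u^3+u-2/\rho)$, so it is minimal at $u=\xi$. Since $1/\rho-\xi=\xi(\xi^2-1)/2$, we get $R_{\pi/2}=R$. Finally, $\mu-\lambda=\lambda(\xi-1)(\xi^2+\xi+2)/2$, so
\[
\left(\frac R{\mu-\lambda}\right)^2=\frac{(\xi+1)^2(\xi^2+1)}{(\xi^2+\xi+2)^2}=\frac12+\frac{\xi^4+2\xi^3-\xi^2-2}{2(\xi^2+\xi+2)^2}.
\]
This exceeds $1/2$ because $\xi>1$, and it tends to $1/2$ as $\rho\to1$.

\end{document}
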